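# Agnostic Learning with Incremental Iterative Regularization: Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax excess risk of least squares learning in a Hilbert space, for bounded data and a linear model that need not be correct. If the approximation error is at most $a(\lambda)$ and the effective dimension is at most $d(\lambda)$, the minimax risk with $n$ examples equals, up to universal constants,
$$\inf_{0<\lambda\le1}\Big\{a(\lambda)+\frac{a(\lambda d(\lambda))}{\lambda n}\Big\}.$$
It is attained by the cyclic incremental gradient method with a fixed step-size and early stopping. Under a source condition of order $r<1/2$ and a capacity condition of order $s<1$, the rate is $n^{-2r/(1+2rs)}$, polynomially slower than the familiar $n^{-2r/(2r+s)}$. We also find how much unlabeled data restores the familiar rate, and we close a gap between the known bounds for linear regression in finite dimension.

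## 1 Introduction

Large data sets are routinely fitted by linear models on many features, trained with several passes of a gradient method and stopped early. These models are seldom correct. One would like to know how accurately the best linear predictor can be learned when nothing is assumed about what it fails to explain. For the square loss, the usual answer involves the order $r$ of a source condition, which measures the regularity of the target, and the order $s$ of a capacity condition, which measures the decay of the covariance eigenvalues. In the attainable case $r\ge1/2$ the optimal rate is $n^{-2r/(2r+s)}$ [3, 12].

Rosasco and Villa [15] studied early stopping of the cyclic incremental gradient method in an agnostic setting. They assume only that the data are bounded and that the *projection* $g_\rho$ of the regression function onto the closure of the linear model satisfies a source condition. For $r>1/2$ they obtain sharp bounds on the iterates. For $r\le1/2$ they bound the excess risk by $n^{-2r/3}$, and they leave the effect of capacity conditions open. Later analyses of related algorithms reached $n^{-2r/(2r+s)}$ for $r<1/2$ and $2r+s>1$, but each added a hypothesis. Either $g_\rho$ is the regression function [10], or it is bounded [11, 14], or the covariance weighted by the squared residual is dominated by the covariance [8, 12]. These hypotheses are not automatic, since the projection of a bounded function can be unbounded.

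In this paper we show that they change the optimal rate, and we find the rate that holds without them. Our main theorem gives the minimax risk for general bounds on the approximation error and the effective dimension, with universal constants and no logarithmic factors. The formula contains the approximation error at two different scales, $\lambda$ and $\lambda d(\lambda)$. For power laws it yields the exponent $2r/(1+2rs)$, which to our knowledge is new both as an upper and as a lower bound. The lower bound holds for every estimator that returns a linear predictor. The upper bound is achieved by the unmodified algorithm of [15], with the number of epochs as its only tuned parameter.

Section 2 gives the setting and the algorithm. Section 3 states and discusses the results and outlines the proof. Appendix A treats special cases, and Appendix B contains the complete proofs.

**Notation.** We write $\|\cdot\|$ for the norm of the Hilbert space $\mathcal H$ and for operator norms, and set $T_x=\langle\cdot,x\rangle x$. The symbols $\lesssim$ and $\asymp$ hide universal constants unless another dependence is stated.

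## 2 Setting and Assumptions

Let $\mathcal H$ be a real separable Hilbert space, infinite dimensional unless stated otherwise, and let $\rho$ be a distribution on $\mathcal H\times\mathbb R$. The risk and the excess risk are
$$\mathcal E(w)=\int(\langle w,x\rangle-y)^2d\rho(x,y),\qquad \mathcal R(w)=\mathcal E(w)-\inf_{\mathcal H}\mathcal E .$$
An *estimator* is a measurable, possibly randomized, map from the data to $\mathcal H$.

**Assumption 1.** Almost surely $\|x\|\le1$ and $|y|\le1$.

Other bounds reduce to these by rescaling. Let $L^2$ be the space of square integrable functions of the input, with norm $\|\cdot\|_\rho$. Define $S:\mathcal H\to L^2$ by $Sw=\langle w,\cdot\rangle$, and put $T=S^*S=\mathbb E T_x$ and $L=SS^*$. Let $f_\rho(x)=\mathbb E[y|x]$, and let $g_\rho$ be its projection onto the closure of the range of $S$. Then
$$\mathcal R(w)=\|Sw-g_\rho\|_\rho^2,\qquad S^*g_\rho=\mathbb E[yx],\qquad \|g_\rho\|_\rho\le1 .$$
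For $\lambda>0$ the *approximation error* and the *effective dimension* are
$$\mathcal A(\lambda)=\min_{w}\{\mathcal R(w)+\lambda\|w\|^2\}=\lambda\langle g_\rho,(L+\lambda)^{-1}g_\rho\rangle_\rho,\qquad \mathcal N(\lambda)=\operatorname{tr}T(T+\lambda)^{-1}.\tag{1}$$
The minimum is attained at $w_\lambda=(T+\lambda)^{-1}S^*g_\rho$.

We call $a:\,]0,\infty[\,\to\,]0,1]$ and $d:\,]0,1]\to[2,\infty[$ a *pair of profiles* if

- $a(\lambda)$ is nondecreasing, $a(\lambda)/\lambda$ is nonincreasing, and $a(1)=1$;
- $d(\lambda)$ is nonincreasing, $\lambda d(\lambda)$ is nondecreasing, and $d(1)=2$.

**Assumption 2.** $\mathcal A\le a$ on $]0,\infty[$ and $\mathcal N\le d$ on $]0,1]$.

We denote by $\mathcal P(a,d)$ the distributions satisfying Assumptions 1 and 2. The monotonicity requirements are properties that $\mathcal A$ and $\mathcal N$ always have. In particular, every $\rho$ satisfying Assumption 1 belongs to the class with $a(\lambda)=\min\{1,\mathcal A(\lambda)+\lambda\}$ and $d=\max\{2,\mathcal N\}$. The most studied case is the following.

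**Assumption 3.** For given $r\in\,]0,1/2]$, $s\in\,]0,1]$, $R\ge1$ and $D\ge2$, we have $g_\rho=L^rg$ with $\|g\|_\rho\le R$, and $\mathcal N(\lambda)\le D\lambda^{-s}$ for all $\lambda>0$.

We denote by $\mathcal P_{r,s}$ the distributions satisfying Assumptions 1 and 3. The source condition is that of [15]. Since $\mathcal N(\lambda)\le1/\lambda$, the capacity condition is automatic for $s=1$, and also for $\lambda\geq1$. By (1), $\mathcal P_{r,s}\subset\mathcal P(a,d)$ for
$$a(\lambda)=\min\{1,R^2\lambda^{2r}\},\qquad d(\lambda)=\min\{D\lambda^{-s},2/\lambda\}.\tag{2}$$

### 2.1 The incremental iteration

Let $(x_i,y_i)_{1\le i\le m}$ be independent with law $\rho$. The learner sees all $m$ inputs, but only $n$ of the outputs. The usual supervised problem is the case $m=n$. We assume $m=qn$ for an integer $q$, which costs at most half of the inputs, and we place the labeled examples at positions $q,2q,\dots,nq$. Following Caponnetto and Yao [4], set
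$$\tilde y_i=c_iy_i,\qquad c_i=q\ \text{ if $q$ divides $i$},\qquad c_i=0\ \text{ otherwise}.$$

> Fix $\gamma\in\,]0,1]$ and let $\hat w_0=0$. Given $\hat w_t$, set $\hat w_{t+1}=\hat u^m_t$, where
> $$\hat u_t^0=\hat w_t,\qquad \hat u_t^i=\hat u_t^{i-1}-\frac\gamma m\big(\langle\hat u_t^{i-1},x_i\rangle-\tilde y_i\big)x_i,\quad i=1,\dots,m.\tag{3}$$

For $m=n$ this is exactly the algorithm of [15]. It uses the same order in every epoch and involves no penalty, averaging or truncation.

## 3 Minimax optimality of early stopping

We first give a finite sample bound valid for every bounded distribution, and then show that it is sharp on every class $\mathcal P(a,d)$.

**Theorem 3.1 (Finite sample bound).** *Let Assumption 1 hold. Let $t\ge1$, $\lambda=1/(\gamma t)$ and $\Delta\ge\max\{1,\mathcal N(\lambda)\}$. Then*
$$\mathbb E\,\mathcal R(\hat w_t)\lesssim\Big(1+\frac{\gamma t}m\Big)^4\Big[\mathcal A(\lambda)+\frac\Delta n+\frac{\mathcal A(\lambda\Delta)}{\lambda m}\Big].$$

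For a pair of profiles define
$$F(\lambda)=\frac{d(\lambda)}n+\frac{a(\lambda d(\lambda))}{\lambda m},\qquad \Psi_{n,m}=\inf_{0<\lambda\le1}\{a(\lambda)+F(\lambda)\}.$$
Let $\lambda_*\in\,]0,1]$ be a solution of $F(\lambda_*)=3a(\lambda_*)$; one exists by Lemma B.1.

**Theorem 3.2 (Minimax risk).** *For every pair of profiles and all sample sizes,*
$$\inf_{\hat w}\ \sup_{\rho\in\mathcal P(a,d)}\mathbb E\,\mathcal R(\hat w)\asymp\Psi_{n,m},$$
*where the infimum is over all estimators. Moreover:*

1. *The upper bound is attained by iteration (3) stopped at $t=\lceil1/(\gamma\lambda_*)\rceil$.*
2. *The lower bound already holds for finitely supported distributions with $y\in\{-1,1\}$.*

Since $a(u)\ge u/2$ for $u\le2$, the first term of $F$ is at most twice the second when $m=n$. This gives the formula in the abstract.

**Theorem 3.3 (Rates under source and capacity conditions).** *The following hold, with constants depending only on $r,s,R,D$.*

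1. *For $m=n$,*
$$\inf_{\hat w}\sup_{\rho\in\mathcal P_{r,s}}\mathbb E\,\mathcal R(\hat w)\asymp n^{-\frac{2r}{1+2rs}},$$
*and iteration (3) attains this rate after $\lceil\gamma^{-1}n^{1/(1+2rs)}\rceil$ epochs.*
2. *For general $m$, the minimax risk is of order*
$$n^{-\frac{2r}{2r+s}}+m^{-\frac{2r}{1+2rs}},$$
*attained after $\lceil\gamma^{-1}\min\{n^{1/(2r+s)},m^{1/(1+2rs)}\}\rceil$ epochs.*
3. *Let $r<1/2$ and $m=n$. For every sequence of estimators $(\hat w^{(n)})$ and every positive sequence $\delta_n\to0$, there is a single $\rho\in\mathcal P_{r,s}$ such that*
$$\limsup_{n\to\infty}\ \frac{\mathbb E\,\mathcal R(\hat w^{(n)})}{\delta_n\,n^{-2r/(1+2rs)}}=\infty .$$

These stopping rules depend on the class. A penalized hold-out rule removes this dependence while keeping the predictor linear.

**Theorem 3.4 (Data driven stopping).** *Let $m=n\ge3$, and let $\hat{\mathcal E}'$ be the empirical risk on $n$ further independent examples. Let $\hat t$ minimize*
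$$\hat{\mathcal E}'(\hat w_t)+\frac{21\log n}{n}\|\hat w_t\|^2\qquad\text{over }t\in\{\lceil2^j/\gamma\rceil:\ j=0,\dots,\lfloor\log_2n\rfloor\}.$$
*For every pair of profiles with $\lambda_*\ge(\log n)/n$, we have $\sup_{\mathcal P(a,d)}\mathbb E\,\mathcal R(\hat w_{\hat t})\lesssim\Psi_{n,n}$. In particular, $\hat w_{\hat t}$ attains the minimax rate on every class $\mathcal P_{r,s}$.*

### 3.1 Discussion

**The exponent.** We have $(1+2rs)-(2r+s)=(1-2r)(1-s)$. Thus the familiar exponent is correct when $r=1/2$ or $s=1$, and unattainable whenever $r<1/2$ and $s<1$. For example, at $r=1/3$ and $s=1/2$ the minimax rate is $n^{-1/2}$, against $n^{-4/7}$. The capacity condition still helps, since the rate is faster than $n^{-2r/(2r+1)}$ for every $s<1$. In all cases it improves on the bound $n^{-2r/3}$ of [15].

The closest results in Hilbert spaces are those of Lin and Rosasco [11], whose constants depend on $\|g_\rho\|_\infty$ when $r<1/2$, and of Lin, Rudi, Rosasco and Cevher [12], who assume $\mathbb E[(g_\rho-f_\rho)^2(x)T_x]\preceq B^2T$. Up to logarithms, the rate in [12] is $n^{-2r/\max\{1,2r+s\}}$. Theorem 3.3 shows that, for $r<1/2$ and $s<1$, no estimator reaches this rate once the extra hypothesis is dropped. By part 3, this remains true if the constants may depend on the distribution.

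**Unlabeled data.** In finite dimension, unlabeled data are known to reduce the asymptotic variance under misspecification [5]. In the non-attainable case they were used in [4], and shown in [11] to be unnecessary when $g_\rho$ is bounded and $2r+s>1$. In the agnostic problem they change the exponent: the familiar rate is attainable if and only if $m$ is at least of order $n^{(1+2rs)/(2r+s)}$.

**Finite dimension.** Vaškevičius and Zhivotovskiy [20] identified the correlation between squared residuals and leverage scores as the quantity governing ridge regression and constrained least squares. They made it large by mixing frequent inputs with rare inputs of high leverage, and so obtained a lower bound for constrained least squares. We build on both ideas. Our contribution is a sharp evaluation of this correlation in terms of $\mathcal A$ and $\mathcal N$, together with a lower bound for all estimators. Appendix A gives the consequence for their problem.

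**Scope.** The bounds are in expectation and concern estimators with values in $\mathcal H$. Nonlinear predictors can do better [20]. The lower bound also allows any input distribution on the unit ball that satisfies the capacity condition. If the capacity condition holds for *all* distributions on a given input set, the familiar rate returns for $2r+s>1$ (Proposition A.2). We claim no computational advantage over batch gradient descent.

### 3.2 Elements of the proof

**Error decomposition.** Fix $t$, and put $\lambda=1/(\gamma t)$, $\beta=1/(\lambda m)$ and $v=w_\lambda$. Then
$$\mathcal R(\hat w_t)\le2\|S(\hat w_t-v)\|_\rho^2+2\mathcal A(\lambda).\tag{4}$$
Let $\hat T=\frac1m\sum_iT_{x_i}$ and $\hat T_\lambda=\hat T+\lambda$. Define
$$\xi_i=\tilde y_i-\langle v,x_i\rangle,\qquad \Gamma_i=(\hat T_\lambda-T_{x_i}/m)^{-1},\qquad \ell_i=\langle x_i,\Gamma_ix_i\rangle,\qquad W=\frac1{m^2}\sum_{i=1}^m\mathbb E[\xi_i^2\ell_i].$$
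Here $\xi_i$ is a residual and $\ell_i\le1/\lambda$ is a leave-one-out leverage.

**Main steps.**

**STEP 1 (Lemma B.3).** Show that the non-self-adjoint operator describing one epoch satisfies estimates like those of a spectral filter.

**STEP 2 (Lemma B.4).** Bound the error at the training inputs in terms of $\mathcal A(\lambda)$ and $W$.

**STEP 3 (Lemma B.5).** Pass to the population norm by deleting one example from every epoch, obtaining
$$\mathbb E\,\mathcal R(\hat w_t)\lesssim(1+\beta)^3\big(\mathcal A(\lambda)+1/n+W\big).\tag{5}$$
Steps 2 and 3 adapt leave-one-out arguments for ridge regression [13, 20, 21]. They use second moments only, so no logarithm appears.

**STEP 4 (Lemma B.6).** Bound $W$ by splitting $w_\lambda$ at the coarser scale $\lambda\Delta$. The coarse part is controlled uniformly and is paired with the average leverage. The remainder is controlled in $L^2$ and is paired with the largest leverage.

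**STEP 5 (Lemma B.7).** Construct distributions for which this split is sharp. A coarse direction forces the best linear predictor to make large errors on a rare set. Many fine directions live only on that set, and their optimal coefficients depend on small asymmetries of the input distribution, amplified by those errors.

**STEP 6.** Choose $\lambda$ to match the two bounds.

## Appendix A. Special Cases

**Linear regression in finite dimension.**

**Corollary A.1.** *Let $\mathcal H=\mathbb R^k$ with $k\ge2$, and let $b\ge1$ and $m=n$. Over the distributions that satisfy Assumption 1 and have a risk minimizer of norm at most $b$,*
$$\inf_{\hat w}\sup_\rho\mathbb E\,\mathcal R(\hat w)\asymp\min\Big\{1,\ \frac b{\sqrt n},\ \frac{kb^2}n\Big\}.$$

For the problem of competing with the ball of radius $b$, Shamir [16] proved a lower bound of order $(k+b^2)/n$ for large $n$. The known upper bound for constrained least squares is of order $kb^2/n$. The gap is pointed out in [20, Section 1.1], and that paper proves a lower bound $k^{3/2}/n$ for constrained least squares at $b\asymp\sqrt k$. The lower bound in Corollary A.1 applies to this problem, because the minimizers lie in the ball. Hence $kb^2/n$ is the optimal order among linear predictors for $n\ge k^2b^2$. At $b=\sqrt k$ it equals $k^2/n$.

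**Capacity bounds uniform in the distribution.** Capacity is sometimes measured by entropy numbers in the supremum norm, which control the eigenvalues for all input distributions at once; see [17]. In the agnostic problem this stronger condition leads to a different rate.

**Proposition A.2.** *Let $m=n$ and $\rho\in\mathcal P_{r,s}$, with $r<1/2$ and $2r+s>1$. Suppose the inputs lie in a set on which every finitely supported distribution has effective dimension at most $D\lambda^{-s}$ for all $\lambda>0$. Then $t=\lceil\gamma^{-1}n^{1/(2r+s)}\rceil$ gives $\mathbb E\,\mathcal R(\hat w_t)\le Cn^{-2r/(2r+s)}$, where $C$ depends only on $r,s,R,D$.*

## Appendix B. Proofs

### B.1 Preliminary results

We use three published facts.

- **Numerical range** [6]. If $X$ is a bounded operator on a complex Hilbert space and $\pi$ is a polynomial, then $\|\pi(X)\|\le(1+\sqrt2)\sup_{\|w\|=1}|\pi(\langle Xw,w\rangle)|$.
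- **Bernstein's inequality** [2, Theorem 2.10]. If $X_1,\dots,X_n$ are independent copies of $X$ and $|X|\le b$, then with probability at least $1-e^{-u}$ we have $\mathbb EX-\frac1n\sum_iX_i\le\sqrt{2u\,\mathbb EX^2/n}+bu/(3n)$.
- **Hellinger distance** [19, Section 2.4]. The quantity $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ is jointly convex and subadditive over products, and $H$ dominates the total variation distance.

For the two laws on $\{-1,1\}$ with means $\pm\theta$, a direct computation gives
$$H^2=2(1-\sqrt{1-\theta^2})\le2\theta^2.\tag{6}$$

**Lemma B.1.** *The equation $F(\lambda_*)=3a(\lambda_*)$ has a solution in $]0,1]$. Every solution satisfies $\lambda_*\ge1/(3m)$ and $a(\lambda_*)\le\Psi_{n,m}\le4a(\lambda_*)$. If $\lambda\le1$ and $\lambda_*/2\le\lambda\le2\lambda_*$, then $a(\lambda)+F(\lambda)\le8a(\lambda_*)$.*

*Proof.* The monotonicity conditions make $a$ and $d$ continuous and $\lambda F(\lambda)$ nondecreasing. They also make $F$ nonincreasing, because $a(\lambda d(\lambda))/\lambda=d(\lambda)\,a(u)/u$ with $u=\lambda d(\lambda)$.

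We have $F(\lambda)/a(\lambda)\ge1/(\lambda m)$ and $F(1)/a(1)\le3$. This gives existence and $\lambda_*\ge1/(3m)$. For $\lambda\ge\lambda_*$ we have $a(\lambda)\ge a(\lambda_*)$, and for $\lambda\le\lambda_*$ we have $F(\lambda)\ge3a(\lambda_*)$. Together with the choice $\lambda=\lambda_*$, this gives the bounds on $\Psi_{n,m}$. Finally, changing $\lambda$ by a factor of at most $2$ changes $a$ and $F$ by a factor of at most $2$. ∎

Let $e_0,e_1,\dots$ be orthonormal. For $\tau\in\{-1,1\}^J$, let $\operatorname{err}_\tau(w)$ be the fraction of indices $1\le j\le J$ with $\tau_j\langle w,e_j\rangle\le0$. The next statement is a form of Assouad's lemma [19].

**Lemma B.2.** *Let $(P_\tau)_{\tau\in\{-1,1\}^J}$ be laws of the data such that $H^2(P_\tau,P_{\tau'})\le1/4$ whenever $\tau,\tau'$ differ in one coordinate. For every estimator, the average over $\tau$ of $\mathbb E_\tau\operatorname{err}_\tau(\hat w)$ is at least $1/4$.*

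*Proof.* If $\tau,\tau'$ differ only at $j$ and $\tau_j=1$, then
$$P_\tau(\langle\hat w,e_j\rangle\le0)+P_{\tau'}(\langle\hat w,e_j\rangle\ge0)\ge1-H(P_\tau,P_{\tau'})\ge1/2.$$
Average over these pairs and over $j$. ∎

### B.2 Proof of STEP 1

In this subsection $x_1,\dots,x_m$ are arbitrary points of the unit ball. Give $\mathbb R^m$ the norm $\|u\|_m^2=\frac1m\sum_iu_i^2$. Let $\hat Sw=(\langle w,x_i\rangle)_i$, so that $\hat S^*u=\frac1m\sum_iu_ix_i$ and $\hat T=\hat S^*\hat S$.

Let $K$ be the strictly lower triangular matrix with $K_{ij}=\langle x_i,x_j\rangle/m$ for $j<i$. Its Frobenius norm is at most $1/\sqrt2$. Hence $Q=(I+\gamma K)^{-1}$ satisfies $\|Q\|\le4$ and $\|Q^{-1}\|\le2$. Define
$$B=\hat S^*Q\hat S,\qquad \Phi=I-\gamma B,\qquad G_j=\gamma\sum_{l=0}^{j-1}\Phi^l .$$
Part 1 below is the classical Gauss–Seidel form of a Kaczmarz sweep [1]. The use of numerical ranges for cyclic products follows [7, 18].

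**Lemma B.3.**

1. *An epoch of (3) started at $w$ has residuals $\eta_i=\tilde y_i-\langle\hat u^{i-1},x_i\rangle$ given by $\eta=Q(\tilde y-\hat Sw)$, and it ends at $\Phi w+\gamma\hat S^*Q\tilde y$. In particular, $\Phi$ is the ordered product of the contractions $I-\frac\gamma mT_{x_i}$.*
2. *For $j\ge0$, $\|\hat S\Phi^j\|\le9/\sqrt{\gamma(j+1)}$.*
3. *For $0\le j\le t$ and $\lambda=1/(\gamma t)$, $\|\hat T_\lambda^{1/2}G_j\hat T_\lambda^{1/2}\|\lesssim1$.*

*Proof.* Since $\hat u^i=w+\frac\gamma m\sum_{l\le i}\eta_lx_l$, we have $\eta=\tilde y-\hat Sw-\gamma K\eta$. This proves part 1.

Now take $\tilde y=0$ and let $w$ lie in the complexification of $\mathcal H$. Step $i$ decreases the squared norm by $\frac\gamma m(2-\frac\gamma m\|x_i\|^2)|\eta_i|^2\ge\frac\gamma m|\eta_i|^2$. Summing,
$$\|w\|^2-\|\Phi w\|^2\ge\gamma\|Q\hat Sw\|_m^2\ge\tfrac\gamma4\|\hat Sw\|_m^2.\tag{7}$$
Since $2\operatorname{Re}\langle\Phi w,w\rangle\le\|w\|^2+\|\Phi w\|^2$, it follows that
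$$\operatorname{Re}\langle Bw,w\rangle\ge\tfrac18\|\hat Sw\|_m^2.\tag{8}$$

Let $\|w\|=1$ and $z=\langle\Phi w,w\rangle$. By (7),
$$|1-z|=\gamma|\langle Q\hat Sw,\hat Sw\rangle_m|\le2\gamma\|Q\hat Sw\|_m^2\le2(1-|z|^2)\le4(1-|z|).$$
Thus $|z^j(1-z)|\le4/(j+1)$, and the numerical range inequality gives
$$\|B\Phi^j\|\le\frac{10}{\gamma(j+1)}.\tag{9}$$
Applying (8) to $\Phi^jw$ and then using (9) proves part 2.

For part 3 it suffices to treat $j=t$, because $G_0=0$ and $\hat T_\lambda\preceq\hat T_{1/(\gamma j)}$ for $1\le j\le t$. Put $B_\lambda=B+\lambda$. By (8), the operator $\hat T_\lambda^{-1/2}B_\lambda\hat T_\lambda^{-1/2}$ is coercive with constant $1/8$. Hence $\|\hat T_\lambda^{1/2}B_\lambda^{-1}\hat T_\lambda^{1/2}\|\le8$. From $BG_t=G_tB=I-\Phi^t$ we get
$$B_\lambda G_tB_\lambda=B_\lambda+E,\qquad E=-B\Phi^t+\lambda(I-2\Phi^t)+\lambda^2G_t .$$
By (9) and $\|G_t\|\le1/\lambda$, we have $\|E\|\le14\lambda$, so $\|\hat T_\lambda^{-1/2}E\hat T_\lambda^{-1/2}\|\le14$. Since $G_t=B_\lambda^{-1}+B_\lambda^{-1}EB_\lambda^{-1}$, the norm in part 3 is at most $8+64\cdot14$. ∎

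### B.3 Proof of STEP 2

We return to random data and the notation of Section 3.2. Put $\epsilon_j=\hat w_j-v$ and
$$Z=\sqrt\lambda\,\|v\|+\|\hat T_\lambda^{-1/2}\hat S^*\xi\|+\gamma\|K\xi\|_m .$$

**Lemma B.4.** *For $0\le j\le t$,*
$$\|\hat S\epsilon_j\|_m\lesssim Z\sqrt{t/(j+1)},\qquad \|\hat w_t\|\lesssim Z/\sqrt\lambda.\tag{10}$$
*Moreover,*
$$\mathbb EZ^2\lesssim\mathcal A(\lambda)+1/n+(1+\beta)W.\tag{11}$$

*Proof.* By Lemma B.3(1) and the identity $Q=I-\gamma QK$,
$$\epsilon_j=-\Phi^jv+G_j\hat S^*(\xi-\gamma QK\xi).$$
Since $\|\hat T_\lambda^{-1/2}\hat S^*\|\le1$, Lemma B.3(3) shows that the image of the second term under $\hat T_\lambda^{1/2}$ has norm $\lesssim Z$. Lemma B.3(2) and $\|\Phi\|\le1$ handle the first term. This proves (10).

To prove (11) we bound the three terms of $Z$. The first satisfies $\lambda\|v\|^2\le\mathcal A(\lambda)$.

For the third, note that
$$\mathbb E[\xi_ix_i]=(c_i-1)S^*g_\rho+\lambda v .$$
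The partial sums of $c_i-1$ have absolute value at most $q$, and the full sum is zero. Therefore each partial sum $\frac1m\sum_{l<i}\xi_lx_l$ has mean of norm at most $1/n+\lambda\|v\|$. Since $\sum_lc_l^2=m^2/n$ and $\|Sv\|_\rho\le1$, its variance is at most $m^{-2}\sum_l\mathbb E\xi_l^2\le4/n$. The norm of this partial sum dominates $|(K\xi)_i|$. Using $\gamma^2\lambda\le1$, we obtain
$$\gamma^2\,\mathbb E\|K\xi\|_m^2\le2\lambda\|v\|^2+6/n .$$

For the second, let
$$\zeta_i=\frac{\xi_ix_i-\mathbb E[\xi_ix_i]}m,\qquad \zeta=\sum_i\zeta_i=\hat S^*\xi-\lambda v,\qquad z=\hat T_\lambda^{-1}\zeta .$$
Put $U=\mathbb E\|\hat T_\lambda^{-1/2}\zeta\|^2=\sum_i\mathbb E\langle\zeta_i,z\rangle$. This is finite, and $\mathbb E\|\hat Sz\|_m^2\le U$. For each $i$,
$$z=\Gamma_i(\zeta-\zeta_i)+\Gamma_i\zeta_i-\tfrac1m\langle x_i,z\rangle\Gamma_ix_i .$$
The first summand is independent of the centered vector $\zeta_i$, so it contributes nothing to $U$. Conditioning on the other examples, and bounding a variance by a second moment, gives $\sum_i\mathbb E\langle\zeta_i,\Gamma_i\zeta_i\rangle\le W$. Also $\langle\zeta_i,\Gamma_ix_i\rangle^2\le\langle\zeta_i,\Gamma_i\zeta_i\rangle/\lambda$. By the Cauchy–Schwarz inequality,
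$$U\le W+\sqrt{\beta WU},\qquad\text{hence}\qquad U\le(2+\beta)W .$$
Since $\|\hat T_\lambda^{-1/2}\lambda v\|^2\le\lambda\|v\|^2$, (11) follows. ∎

### B.4 Proof of STEP 3

**Lemma B.5.** *Inequality (5) holds.*

*Proof.* Let $\hat w^{[i]}$ be the result of $t$ epochs with $(x_i,\tilde y_i)$ replaced by $(0,0)$, and put $D_i=\hat w_t-\hat w^{[i]}$. Since $\hat w^{[i]}$ is independent of $x_i$,
$$\mathbb E\|S\epsilon_t\|_\rho^2\le2\,\mathbb E\langle\hat w^{[i]}-v,x_i\rangle^2+2\,\mathbb E\|D_i\|^2\le4\,\mathbb E\langle\epsilon_t,x_i\rangle^2+6\,\mathbb E\|D_i\|^2 .$$
Averaging over $i$ and using (10),
$$\mathbb E\|S\epsilon_t\|_\rho^2\lesssim\mathbb EZ^2+\frac1m\sum_i\mathbb E\|D_i\|^2.\tag{12}$$

Fix $i$. Let $\Phi_<$ and $\Phi_>$ be the ordered products of the factors $I-\frac\gamma mT_{x_l}$ over $l<i$ and $l>i$. Let $\eta^j$ be the residual vector of the full run in the epoch that starts at $\hat w_j$. A step $l\ne i$ multiplies the difference between the two runs by $I-\frac\gamma mT_{x_l}$, and step $i$ adds $\frac\gamma m\eta^j_ix_i$ to it. Thus
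$$D_i=\frac\gamma m\,\Phi_>\sum_{j=0}^{t-1}\eta_i^j\,(\Phi_<\Phi_>)^{t-1-j}x_i .$$
By Lemma B.3(1) and (10),
$$\eta^j=\xi-\phi^j,\qquad \phi^j=Q(\gamma K\xi+\hat S\epsilon_j),\qquad \sum_{j<t}\|\phi^j\|_m\lesssim tZ .$$

The operator $\Phi_<\Phi_>$ describes one epoch over the list $(0,x_{i+1},\dots,x_m,x_1,\dots,x_{i-1})$, whose empirical covariance is $\hat T-T_{x_i}/m$. Lemma B.3(3) applied to this list gives
$$\Big\|\gamma\sum_{l<t}(\Phi_<\Phi_>)^lx_i\Big\|\lesssim\sqrt{\ell_i/\lambda}.$$
We use this for the part of $D_i$ containing $\xi_i$, and contractivity for the rest:
$$\|D_i\|\lesssim\frac{|\xi_i|}m\sqrt{\frac{\ell_i}\lambda}+\frac\gamma m\sum_{j<t}|\phi_i^j| .$$
Since $\beta=\gamma t/m$, the triangle inequality in $\|\cdot\|_m$ yields
$$\frac1m\sum_i\mathbb E\|D_i\|^2\lesssim\beta W+\beta^2\,\mathbb EZ^2 .$$
Combining this with (4), (11) and (12) proves (5). ∎

### B.5 Proof of STEP 4

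**Lemma B.6.** *If $\Delta\ge\max\{1,\mathcal N(\lambda)\}$, then*
$$W\le20(1+\beta)\Big[\frac\Delta n+\frac{\mathcal A(\lambda\Delta)}{\lambda m}\Big].$$

*Proof.* The Sherman–Morrison formula gives $\langle x_i,\hat T_\lambda^{-1}x_i\rangle=\ell_i/(1+\ell_i/m)$. Therefore
$$\ell_i\le(1+\beta)\langle x_i,\hat T_\lambda^{-1}x_i\rangle.\tag{13}$$
Let $f(u)=u/(u+\lambda)$, and let $(\psi_k)$ be an orthonormal eigenbasis of $T$. Two applications of Jensen's inequality give $\mathbb E\langle\psi_k,f(\hat T)\psi_k\rangle\le f(\langle\psi_k,T\psi_k\rangle)$. Summing, $\mathbb E\operatorname{tr}f(\hat T)\le\mathcal N(\lambda)$. As the inputs are exchangeable, (13) implies $\mathbb E\ell_i\le(1+\beta)\Delta$.

From $\xi_i^2\le2c_i^2+2\langle v,x_i\rangle^2$ we now get
$$W\le\frac{2(1+\beta)\Delta}n+\frac2m\,\mathbb E[\langle w_\lambda,x_1\rangle^2\ell_1].$$
For every $\mu\ge\lambda$, definition (1) gives
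$$\|w_\mu\|^2\le\mathcal A(\mu)/\mu,\qquad \|S(w_\lambda-w_\mu)\|_\rho^2\le2\mathcal A(\lambda)+2\mathcal A(\mu)\le4\mathcal A(\mu).\tag{14}$$
Write $w_\lambda=w_\mu+(w_\lambda-w_\mu)$. Use the bound on $\mathbb E\ell_1$ for the first part and $\ell_1\le1/\lambda$ for the second:
$$\mathbb E[\langle w_\lambda,x_1\rangle^2\ell_1]\le2(1+\beta)\Delta\frac{\mathcal A(\mu)}\mu+\frac{8\mathcal A(\mu)}\lambda .$$
The choice $\mu=\lambda\Delta$ finishes the proof. ∎

### B.6 Proof of STEP 5

**Lemma B.7.** *For every pair of profiles and all $n\le m$, there is a family $(\rho_\tau)_{\tau\in\{-1,1\}^J}$ in $\mathcal P(a,d)$ with the following properties.*

1. *The outputs lie in $\{-1,1\}$. The inputs lie in a fixed finite set spanning at most $d(\lambda_*)$ dimensions.*
2. *The laws of the data satisfy the hypothesis of Lemma B.2.*
3. *Under $\rho_\tau$, every $w$ satisfies $\mathcal R(w)\ge a(\lambda_*)\operatorname{err}_\tau(w)/768$.*
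4. *If $a(u)\le R^2u^{2r}$ for all $u>0$, where $0<r\le1/2$, then each $\rho_\tau$ satisfies the source condition of Assumption 3.*

*Proof.* In this proof write
$$\lambda=\lambda_*,\qquad \alpha=a(\lambda),\qquad \mu=\lambda d(\lambda)\in[\lambda,2],\qquad J=\lfloor d(\lambda)\rfloor-1\ge d(\lambda)/3,$$
and let $w_j=\langle w,e_j\rangle$ denote coordinates. With binary outputs, a distribution is specified by its input law and by $f_\rho$.

Both constructions below will satisfy $\operatorname{rank}T\le J+1\le d(\lambda)$ and $\operatorname{tr}T\le\mu$. This implies the capacity bound, because for $u\le1$,
$$\mathcal N(u)\le\min\{\operatorname{rank}T,\operatorname{tr}T/u\}\le d(\lambda)\min\{1,\lambda/u\}\le d(u).$$
In both, the risk has a unique minimizer $w^\dagger$ in the span of the inputs. By the singular value decomposition of $S$, the source condition is equivalent to $\langle w^\dagger,T^{1-2r}w^\dagger\rangle\le R^2$.

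Since $F(\lambda)=3\alpha$, at least one of the following cases occurs.

**Case 1: $d(\lambda)/n\ge\alpha$.** This is the standard construction, with the signs hidden in the outputs. Let $x$ be uniform on the points $\sqrt{\lambda J/2}\,e_j$ for $1\le j\le J$. Let $f_\rho=\theta\tau_j$ at the $j$-th point, where $\theta=\sqrt{\alpha/24}$.

On the span of these points $T=\frac\lambda2I$, and $\|w^\dagger\|^2=2\theta^2/\lambda$. Comparing with $0$ and with $w^\dagger$ in (1),
$$\mathcal A(u)\le\theta^2\min\{1,2u/\lambda\}\le\alpha\min\{1,u/\lambda\}\le a(u).$$
The input law does not depend on $\tau$. By (6), neighboring laws of the data therefore satisfy $H^2\le2n\theta^2/J\le1/4$. Each index with $\tau_jw_j\le0$ contributes at least $\theta^2/J$ to $\mathcal R(w)$, which gives property 3. Property 4 follows from $\langle w^\dagger,T^{1-2r}w^\dagger\rangle=\theta^2(\lambda/2)^{-2r}\le R^2$.

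**Case 2: $a(\mu)/(\lambda m)\ge\alpha$.** Here the signs are hidden in the input law. Set
$$p=\frac\lambda4,\qquad P=Jp\in\Big[\frac\mu{12},\frac\mu4\Big],\qquad h=\sqrt{\frac{a(\mu)}{24}},\qquad \theta=\sqrt{\frac\alpha{2a(\mu)}} .$$
Then $P\le1/2$, $\theta^2\le1/2$ and $\theta^2h^2=\alpha/48$. Define $\rho_\tau$ by the following table.

| input | probability | $f_\rho$ |
|---|---|---|
| $\sqrt P\,e_0$ | $1/2$ | $h$ |
| $(e_0-\sigma e_j)/\sqrt2$, for $\sigma=\pm1$ and $1\le j\le J$ | $p(1+\sigma\theta\tau_j)/2$ | $0$ |
| $0$ | $1/2-P$ | $0$ |

We have $\operatorname{tr}T=3P/2\le\mu$, $\mathbb E[yx]=\frac12h\sqrt P\,e_0$, and
$$\langle w,Tw\rangle=\frac P2w_0^2+\frac p2\sum_{j=1}^J\big(w_0^2+w_j^2-2\theta\tau_jw_0w_j\big).$$
Each bracket lies between $(1-\theta^2)w_j^2$ and $2w_0^2+2w_j^2$. Hence
$$\frac p4\sum_{j=1}^Jw_j^2\le\langle w,Tw\rangle\le\frac{3P}2w_0^2+p\sum_{j=1}^Jw_j^2.\tag{15}$$
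Minimizing the risk first over $w_1,\dots,w_J$ and then over $w_0$ gives
$$w^\dagger=\omega\Big(e_0+\theta\sum_{j=1}^J\tau_je_j\Big),\qquad \omega=\frac h{(2-\theta^2)\sqrt P},\qquad \frac{h^2}{4P}\le\omega^2\le\frac{h^2}P .$$

*Approximation error.* For $u\ge\mu$, comparison with $0$ gives $\mathcal A(u)\le\|f_\rho\|_\rho^2=h^2/2\le a(u)$. For $u\le\mu$ we have
$$u\omega^2\le\frac{12uh^2}\mu=\frac{u\,a(\mu)}{2\mu}\le\frac{a(u)}2 .$$
If $\lambda\le u\le\mu$, compare with $\omega e_0$. Its excess risk is $\frac12P\theta^2\omega^2\le\alpha/96\le a(u)/2$. If $u\le\lambda$, compare with $w^\dagger$. The remaining part of its penalty is
$$uJ\theta^2\omega^2\le\frac{u\theta^2h^2}p=\frac{u\alpha}{12\lambda}\le\frac{a(u)}2 .$$
Thus $\mathcal A(u)\le a(u)$ for all $u>0$.

*Property 2.* The conditional law of $y$ given $x$ does not depend on $\tau$. Changing one sign only moves mass between two inputs of total probability $p$. By (6),
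$$H^2\le2mp\theta^2=\frac{m\lambda\alpha}{4a(\mu)}\le\frac14 .$$

*Property 3.* If $\tau_jw_j\le0$, then $(w_j-w_j^\dagger)^2\ge\theta^2\omega^2$. Applying (15) to $w-w^\dagger$,
$$\mathcal R(w)\ge\frac P4\theta^2\omega^2\operatorname{err}_\tau(w)\ge\frac{\theta^2h^2}{16}\operatorname{err}_\tau(w)=\frac\alpha{768}\operatorname{err}_\tau(w).$$

*Property 4.* The function $u\mapsto u^{1-2r}$ is operator monotone. The upper bound in (15) therefore gives
$$\langle w^\dagger,T^{1-2r}w^\dagger\rangle\le\Big(\frac{3P}2\Big)^{1-2r}\omega^2+p^{1-2r}J\theta^2\omega^2\le18h^2\mu^{-2r}+4\theta^2h^2\lambda^{-2r}\le\Big(\frac34+\frac1{12}\Big)R^2 .$$
This completes Case 2. ∎

### B.7 STEP 6: proof of the main results

**Proof of Theorem 3.1.** Insert Lemma B.6 into (5), and use $\Delta\ge1$ and $\beta=\gamma t/m$. ∎

**Proof of Theorem 3.2.** For $t=\lceil1/(\gamma\lambda_*)\rceil$ we have $\lambda\in[\lambda_*/2,\lambda_*]$ and $\gamma t/m\le6$. Theorem 3.1 with $\Delta=d(\lambda)$, followed by Lemma B.1, gives $\mathbb E\,\mathcal R(\hat w_t)\lesssim a(\lambda_*)\le\Psi_{n,m}$.

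Conversely, by Lemmas B.2 and B.7, every estimator has expected excess risk at least $a(\lambda_*)/3072\ge\Psi_{n,m}/12288$ under some $\rho_\tau$. ∎

**Proof of Theorem 3.3.** Constants now depend on $r,s,R,D$. For the profiles (2) and $\lambda\le1$,
$$a(\lambda)+F(\lambda)\asymp\lambda^{2r}+\frac{\lambda^{-s}}n+\frac{\lambda^{2r-2rs-1}}m .$$
Let $\lambda_\circ=\max\{n^{-1/(2r+s)},m^{-1/(1+2rs)}\}\ge1/m$. At $\lambda_\circ$ the first term on the right equals the larger of the other two. The first term is increasing and the other two are decreasing, so $\Psi_{n,m}\asymp\lambda_\circ^{2r}$.

Theorem 3.1 with $t=\lceil1/(\gamma\lambda_\circ)\rceil$ gives the upper bound in part 2. By property 4, the family in Lemma B.7 lies in $\mathcal P_{r,s}$, which gives the lower bound. Part 1 follows because $1+2rs\ge2r+s$.

For part 3 we superpose hard problems of different sizes, as is usual for individual lower bounds [3, 9]. Put $\pi_k=2^{-k/\min\{s,1-2r\}}$ for $k\ge1$, and choose increasing integers $n_k$ with $\delta_{n_k}\le\pi_k/k$. Place the families $(\rho^k_{\tau^k})$ given by Lemma B.7 for $m=n=n_k$ in mutually orthogonal subspaces. Let $\rho_\tau$ be the mixture $\sum_k\pi_k\rho^k_{\tau^k}$, with the remaining mass at $(x,y)=(0,1)$.

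Then $T=\bigoplus_k\pi_kT_k$, and the excess risk is the sum of the excess risks of the blocks with weights $\pi_k$. Moreover,
$$\|L^{-r}g_\rho\|_\rho^2\le R^2\sum_k\pi_k^{1-2r}\le R^2,\qquad \mathcal N(\lambda)=\sum_k\mathcal N_k(\lambda/\pi_k)\le D\lambda^{-s}\sum_k\pi_k^s\le D\lambda^{-s}.$$
Hence $\rho_\tau\in\mathcal P_{r,s}$.

Let $X_k(\tau)\in[0,1]$ be the expected value of $\operatorname{err}_{\tau^k}(\hat w^{(n_k)})$, computed in block $k$. By convexity, mixing does not increase the single-example Hellinger distances used in Lemma B.7. So Lemma B.2 applies to block $k$ with the other blocks fixed. For independent uniform signs, $X_k$ therefore has mean at least $1/4$. Fatou's lemma applied to $1-X_k$ yields a $\tau$ with $\limsup_kX_k(\tau)\ge1/4$. Under this $\rho_\tau$,
$$\mathbb E\,\mathcal R(\hat w^{(n_k)})\gtrsim\pi_k\,n_k^{-2r/(1+2rs)}X_k(\tau)\ge k\,\delta_{n_k}n_k^{-2r/(1+2rs)}X_k(\tau),$$
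which proves part 3. ∎

**Proof of Theorem 3.4.** Take $j$ with $2^j\le1/\lambda_*<2^{j+1}$. Then $t_*=\lceil2^j/\gamma\rceil$ belongs to the grid, and $1/(\gamma t_*)$ lies in $[\lambda_*/2,\min\{1,2\lambda_*\}]$. Write $\bar w=\hat w_{t_*}$. Theorem 3.1 and Lemmas B.1, B.4 and B.6 give
$$\mathbb E\,\mathcal R(\bar w)+\lambda_*\mathbb E\|\bar w\|^2\lesssim a(\lambda_*).\tag{16}$$

Condition on the training sample and let $w$ be a candidate. The difference between the losses of $w$ and $\bar w$ is
$$X=\langle w-\bar w,x\rangle\big(\langle w+\bar w,x\rangle-2y\big).$$
With $b=3(\|w\|^2+\|\bar w\|^2+4)$, we have $|X|\le b$ and $\mathbb EX^2\le2b(\mathcal R(w)+\mathcal R(\bar w))$. Put $\nu=21(\log n)/n$. Apply Bernstein's inequality with $u=3\log n$ to each of the at most $n$ candidates. With probability at least $1-n^{-2}$, all of them satisfy
$$\mathcal R(w)-\mathcal R(\bar w)\le\hat{\mathcal E}'(w)-\hat{\mathcal E}'(\bar w)+\tfrac12\big(\mathcal R(w)+\mathcal R(\bar w)\big)+\nu\big(\|w\|^2+\|\bar w\|^2+4\big).$$
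On this event, the definition of $\hat t$ gives
$$\mathcal R(\hat w_{\hat t})\le3\mathcal R(\bar w)+4\nu\|\bar w\|^2+8\nu .$$

By Lemma B.3, every candidate satisfies $\|\hat w_t\|^2=\|G_t\hat S^*Q\tilde y\|^2\lesssim\gamma t\le2n$. The complementary event thus contributes $\lesssim1/n$ to the expectation. Since $1/n\le\nu\lesssim\lambda_*\le a(\lambda_*)$, inequality (16) proves the bound.

For the profiles (2), $\lambda_*$ is of order $n^{-1/(1+2rs)}$, so the condition on $\lambda_*$ holds for all large $n$. ∎

**Proof of Corollary A.1.** The class is contained in $\mathcal P(a,d)$ for $a(\lambda)=\min\{1,b^2\lambda\}$ and $d(\lambda)=\min\{k,2/\lambda\}$. Conversely, it contains the family of Lemma B.7. Indeed, that family spans at most $k$ dimensions, and $\|w^\dagger\|^2=\lim_{u\to0}\mathcal A(u)/u\le b^2$. The proof of Theorem 3.2 then shows that the minimax risk is of order
$$\Psi_{n,n}\asymp\inf_{0<\lambda\le1}\Big\{\min\{1,b^2\lambda\}+\frac{\min\{1/\lambda,kb^2\}}n\Big\}\asymp\min\Big\{1,\frac b{\sqrt n},\frac{kb^2}n\Big\},$$
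as claimed. ∎

**Proof of Proposition A.2.** Here $\beta\le2$. By (5), it suffices to show $W\le C\lambda^{-s}/n$.

For a nonempty set $I$ of indices, let $\hat T_I=\frac1n\sum_{i\in I}T_{x_i}\preceq\hat T$. The hypothesis, applied to the empirical measure of $(x_i)_{i\in I}$, gives
$$\frac1n\sum_{i\in I}\langle x_i,\hat T_\lambda^{-1}x_i\rangle\le\operatorname{tr}\hat T_I(\hat T_I+\lambda)^{-1}\le D\lambda^{-s}(|I|/n)^s .$$
Apply this to the full index set and to the level sets of $\langle w_\lambda,x_i\rangle^2$. By (13) and Jensen's inequality,
$$W\le\frac{6D\lambda^{-s}}n\Big(1+\int_0^\infty\mathbb P(\langle w_\lambda,x\rangle^2>u)^s\,du\Big).$$

Given $u>0$, define $\mu$ by $u=4R^2\mu^{2r-1}$. If $\mu<\lambda$, then $\|w_\lambda\|^2\le u/4$ and the probability is zero. If $\mu\ge\lambda$, then (14) and Markov's inequality give
$$\mathbb P(\langle w_\lambda,x\rangle^2>u)\le\mathbb P(\langle w_\lambda-w_\mu,x\rangle^2>u/4)\le4\mu=4(4R^2/u)^{1/(1-2r)} .$$
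Since $s>1-2r$, the integral is bounded independently of $\lambda$. ∎
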